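# Gaussian Process optimization over probability measures: sharp information gain and minimax regret of the Wasserstein Squared Exponential kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Squared Exponential kernel defines a Gaussian Process whose inputs are univariate probability measures. This paper determines how many noisy observations are needed to learn and to optimize with it. On the infinite-dimensional space of all probability measures on $[0,1]$, with length-scale $\rho$, the maximum information gain is
$$\gamma_T=\sqrt T\,\exp\{(c_\star+o(1))(\rho^{-1}\log T)^{2/5}\},$$
for an explicit constant $c_\star\approx0.833$. The minimax regret of Bayesian Optimization over the unit ball of the kernel's Hilbert space is
$$T^{3/4}\exp\{(c_\star/2+o(1))(\rho^{-1}\log T)^{2/5}\}.$$
Optimizing over all distributions therefore has the same regret exponent as optimizing over histograms with two bins. This is false for Matérn kernels of the Wasserstein distance: for every smoothness $\nu$, their minimax regret is of exact order $T/(\log T)^{3\nu/2}$.

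## 1 Introduction

### 1.1 Motivation

Candelieri, Ponti and Archetti (2022a) study Gaussian Process (GP) regression on univariate discrete probability measures, using the **Wasserstein Squared Exponential (WSE) kernel**
$$k_{WSE}(\mu,\mu')=\exp\Big(-\frac{\mathcal W_2^2(\mu,\mu')}{2\rho^2}\Big).$$
The directions they leave open include continuous measures, kernels of the Matérn family, and Bayesian Optimization (BO). They also suggest merging different supports into one large support, since its size $m$ matters little for the cost of fitting the model.

All of this depends on a statistical question: **how does the number of observations needed grow with $m$?** There is reason for pessimism. The inputs fill a simplex of dimension $m-1$, and the kernel is not differentiable in the weights. For $m=2$ it is the Matérn kernel of smoothness $1/2$. In Euclidean dimension $m-1$, that kernel forces regret at least of order $T^{1-1/(2m)}$ (Scarlett et al., 2017), which approaches linear growth as the support is refined.

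We show that this deterioration does not occur for the WSE kernel with the usual ground metric on the line. The regret exponent stays at $3/4$ even when every probability measure is allowed. The infinite dimension costs only a subpolynomial factor, whose logarithm we find asymptotically.

### 1.2 Related works

GPs indexed by the univariate Wasserstein space were constructed by Bachoc et al. (2018). Related kernels are used for distribution regression (Meunier et al., 2022), for uncertain inputs (Luo et al., 2026), and for BO on the simplex (Candelieri et al., 2022b). We know of no published determination of their information gain or minimax regret.

The maximum information gain $\gamma_T$ entered the analysis of BO with Srinivas et al. (2010). Upper bounds by low-rank approximation appear in Vakili et al. (2021), and Janz et al. (2026) give sharp orders for stationary kernels in a fixed Euclidean dimension. Dimension-independent approximation rates for Gaussian kernels with decaying coordinate weights were studied by Fasshauer et al. (2012). Ma and Scarlett (2026) prove a general regret lower bound of order $\sqrt{T\gamma_T/\log T}$ on compact subsets of $\mathbb R^d$. Our Lemma 1 collects variants of these tools, and we claim no novelty for it.

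Knowing $\gamma_T$ does not settle the regret here. The GP-UCB bound, of order $\gamma_T\sqrt T$, turns out to be superlinear. Elimination methods on a finite input set $S$ achieve roughly $\sqrt{T\gamma_T\log|S|}$ (Camilleri et al., 2021; Li and Scarlett, 2022). However, a $\delta$-net of the Wasserstein space has logarithmic size of order $1/\delta$. Even with our value of $\gamma_T$, that route gives only $T^{5/6+o(1)}$.

We also use several classical ideas: Rankin's trick for counting lattice points in hyperbolic crosses, Maurey's empirical approximation (Pisier, 1981), and norming sets built from Markov's inequality (Calvi and Levenberg, 2008). Grid approximation of polynomials on a simplex is studied by de Klerk et al. (2006).

### 1.3 Contributions

- **Information gain** (Theorem 1). We give two-term asymptotics for $\log\gamma_T$, with the exact constant in the second term.
- **Optimization and prediction** (Theorem 2). We reach the same precision for the minimax regret and the minimax uniform prediction error. The upper bounds hold on every compact set of measures, and hence on every finite support.
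- **Other radial kernels** (Theorem 3). We find the exact orders for all Matérn kernels. We also characterize the Gaussian scale mixtures that admit regret $O(T^{1-c})$ for some $c>0$.

### 1.4 Organization of the paper

Sec. 2 fixes the setting and relates our quantities to Kolmogorov widths. Sec. 3 computes the information gain. Sec. 4 constructs and analyses an optimization strategy. Sec. 5 treats other radial kernels, and Sec. 6 discusses limitations.

## 2 Background

### 2.1 Gaussian Process regression and Bayesian Optimization

Let $S$ be a compact metric space and let $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Here $\Phi$ is a continuous map into a Hilbert space with $\|\Phi(x)\|=1$. The unit ball of the reproducing kernel Hilbert space is
$$\mathcal F=\{x\mapsto\langle\theta,\Phi(x)\rangle:\|\theta\|\le1\}.$$

A strategy chooses $x_1,\dots,x_T\in S$ adaptively and observes $y_t=f(x_t)+\varepsilon_t$. The errors are independent $\mathcal N(0,\lambda^2)$, with $\lambda>0$ fixed. Writing $\mathbf K=[k(x_s,x_t)]$, define
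$$\gamma_T=\max_{x_1,\dots,x_T\in S}\tfrac12\log\det(\mathbf I+\lambda^{-2}\mathbf K),$$
$$R_T=\inf\sup_{f\in\mathcal F}\mathbb E\sum_{t=1}^T\big(\max_Sf-f(x_t)\big),\qquad E_T=\inf\sup_{f\in\mathcal F}\mathbb E\sup_S|\hat f-f|.$$
The infima run over strategies and, for $E_T$, also over estimators $\hat f$. These are the **maximum information gain**, the **minimax regret** and the **minimax uniform prediction error**.

Throughout, $L=\log T$ and $T$ is large. The constants $c,C>0$ may change from line to line. They, and the $o(1)$ terms in upper bounds, depend only on $\lambda$ and $\rho$.

### 2.2 Wasserstein distance and quantile functions

Let $\mathcal P$ be the set of all probability measures on $[0,1]$. If $Q_\mu$ is the quantile function of $\mu$, then $\mathcal W_2(\mu,\mu')=\|Q_\mu-Q_{\mu'}\|_{L^2[0,1]}$ (Peyré and Cuturi, 2019). For $a>0$, the map $\mu\mapsto aQ_\mu$ identifies $\mathcal P$ with the compact convex set
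$$X_a=\{Q\in L^2[0,1]: Q\text{ nondecreasing},\ 0\le Q\le a\}.$$
Until Sec. 5 we take $a=1/\rho$, so that the WSE kernel is $e^{-\|Q-Q'\|^2/2}$.

Let $q=(q_i)$ be the coordinates of $Q$ in any orthonormal basis. Expanding $e^{\langle Q,Q'\rangle}$ gives the feature map
$$\Phi_\alpha(Q)=e^{-\|Q\|^2/2}\,\frac{q^\alpha}{\sqrt{\alpha!}},\tag{1}$$
indexed by finitely supported multi-indices $\alpha$.

We need two elementary facts. First, $Q/a$ agrees almost everywhere with the distribution function of a probability measure on $[0,1]$. Thus $Q$ is a mixture of the **steps** $a\mathbf 1_{(t,1]}$, $t\in[0,1]$.

Second, the Haar coefficient $q_I$ of $Q$ on a dyadic interval $I$ is at most $|I|^{1/2}$ times the increase of $Q$ inside $I$, in absolute value. Therefore
$$\sum_{|I|=2^{-l}}|q_I|\le a2^{-l/2}\qquad(l\ge0).\tag{2}$$

### 2.3 Widths versus information gain and regret

The Kolmogorov widths
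$$w_N=\inf_{\dim U\le N}\ \sup_{x\in S}\operatorname{dist}(\Phi(x),U)$$
depend only on the kernel and on $S$, not on the choice of feature map.

**Lemma 1.** *Let $N\ge1$ and $D=\min\{N,Tw_N^2\}$. With constants depending only on $\lambda$,*
$$cD\le\gamma_T\le\frac N2\log\Big(1+\frac T{\lambda^2}\Big)+\frac{Tw_N^2}{2\lambda^2},\qquad R_T\ge c\sqrt{TD}-C\sqrt T,\qquad E_T\ge c\sqrt{D/T}.$$

**Proof.** Projecting the features on $U$ and $U^\perp$ writes $\mathbf K$ as a sum of positive semidefinite matrices $\mathbf K_1+\mathbf K_2$. The first has rank at most $N$ and norm at most $T$. The upper bound follows from
$$\log\det(\mathbf I+\lambda^{-2}\mathbf K)\le\log\det(\mathbf I+\lambda^{-2}\mathbf K_1)+\lambda^{-2}\operatorname{tr}\mathbf K_2.$$

For a positive trace-class operator $A$, put
$$d_A=\operatorname{tr}A(I+A)^{-1},\qquad s_A(x)=\langle\Phi(x),(I+A)^{-1}\Phi(x)\rangle.$$
Let $U$ be spanned by the eigenvectors of $A$ with eigenvalue above $1$. Then $\dim U\le2d_A$ and $\operatorname{dist}(\Phi(x),U)^2\le2s_A(x)$. Considering the cases $\dim U>N$ and $\dim U\le N$, we get
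$$D\le2\max\{d_A,\ T\max_Ss_A\}.\tag{3}$$

*Information gain.* For any inputs let $A_t=\lambda^{-2}\sum_{i\le t}\Phi(x_i)\otimes\Phi(x_i)$, so that $s_{A_t}$ is the GP posterior variance. Since $s_{A_t}\le1$,
$$2\gamma_T\ge\log\det(I+A_T)=\sum_{t=1}^T\log\big(1+\lambda^{-2}s_{A_{t-1}}(x_t)\big)\ge c\sum_{t=1}^Ts_{A_{t-1}}(x_t).$$
Choose each $x_t$ to maximize $s_{A_{t-1}}$. The variances decrease with $t$, so
$$\max_Ss_{A_T}\le C\gamma_T/T.\tag{4}$$
Also $d_{A_T}\le\log\det(I+A_T)\le2\gamma_T$. Now (3) gives $D\le C\gamma_T$.

*Regret and prediction.* Put $\delta=\lambda^2/(4T)$. Following Kiefer and Wolfowitz (1960), choose a probability measure $\Pi$ on $S$ maximizing $\log\det(I+A)$, where $A=\delta^{-1}\int\Phi\otimes\Phi\,d\Pi$. A maximizer exists by compactness.

Differentiating towards a point mass gives $s_A\le\delta d_A=:\Delta^2$ on $S$. Since $\int s_A\,d\Pi=\Delta^2$, equality holds $\Pi$-almost everywhere. By (3), $\Delta^2\ge cD/T$.

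For $\Pi$-almost every $z$, the function $f_z(x)=\Delta^{-1}\langle(I+A)^{-1}\Phi(z),\Phi(x)\rangle$ lies in $\mathcal F$ and satisfies $f_z(z)=\max_S|f_z|=\Delta$. For every $x$,
$$\int f_z(x)^2\,d\Pi(z)=\delta\Delta^{-2}\langle\Phi(x),A(I+A)^{-2}\Phi(x)\rangle\le\delta.$$

Fix a strategy, and let $\mathbb P_0,\mathbb P_z$ be the laws of its history under $f=0$ and $f=f_z$. The $\Pi$-average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ is at most $T\delta/(2\lambda^2)=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

The sum $\sum_tf_z(x_t)$ lies in $[-T\Delta,T\Delta]$, and its average expectation under $\mathbb P_0$ is at most $T\sqrt\delta$. The average regret under $\mathbb P_z$ is therefore at least $T\Delta/2-T\sqrt\delta$, as required.

Finally, some $z$ has total variation distance at most $1/4$. Under one of $0$ and $f_z$, any estimator then errs by at least $\Delta/2$ with probability at least $3/8$. QED.

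We will also use the following consequence of the Eckart–Young theorem:
$$\text{if some }2T\text{ points have Gram matrix }\succeq g\,\mathbf I,\text{ then }w_T^2\ge g/2.\tag{5}$$

## 3 On the information gain of the Wasserstein Squared Exponential kernel

Define
$$\beta=\max_{z>0}\frac{\log(1+z^2)}z=0.8047\ldots,\qquad\kappa=\kappa_T=\Big(\frac{\beta\log T}{4\pi\rho}\Big)^{2/5}.$$
Thus $\kappa^{5/2}=\beta aL/(4\pi)$, and every fixed power of $L$ is $e^{o(\kappa)}$.

Call the input set **rich** in either of two cases:

- it is all of $\mathcal P$;
- it is the simplex of measures on $m=m_T$ equispaced points $0,\frac1{m-1},\dots,1$, with $m_T/L^{2/5}\to\infty$.

### 3.1 Upper bound via weighted features

The next lemma gives more than a bound on widths. Sec. 4 uses its full strength.

**Lemma 2.** *There are an orthonormal basis of $L^2[0,1]$, a finite set $H$ of multi-indices, and numbers $r_\alpha\ge1$, equal to $1$ outside $H$, such that*
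$$\sum_{\alpha\in H}r_\alpha\le\Gamma,\qquad\sup_{Q\in X_a}\sum_\alpha\frac{\Phi_\alpha(Q)^2}{r_\alpha}\le\frac\Gamma T,\qquad\text{where }\ \Gamma=\sqrt T\,e^{(5/2+o(1))\kappa}.$$

**Proof.** Put $\epsilon=2\kappa/L$. Choose $M=2^J\in[L^2,2L^2)$ and divide $[0,1]$ into $M$ equal cells. Our basis has two parts.

- The *coarse* part consists of the constant function and the Haar functions of levels $0\le l<J$. Give the constant the weight $v_i=1/2$, and each function of level $l$ the weight $v_i=2^{-l-1}$.
- The *fine* part consists of the functions $\sqrt{2M}\cos(\pi js)$, $j\ge1$, on each cell $I$. Here $s\in[0,1]$ is the relative position in the cell. Call the corresponding coordinates $q_{I,j}$.

Set $b=\kappa\epsilon/M$, $u(0)=1$, and $u(n)=b^nL^{n-1}$ for $n\ge1$. For a multi-index $\alpha$ define
$$u_\alpha=\prod_{i\text{ coarse}}v_i^{\alpha_i}\ \prod_Iu\Big(\sum_j\alpha_{I,j}\Big),\qquad\nu_\alpha=\prod_{I,j}j^{\alpha_{I,j}}.$$
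For large $T$ we have $u_\alpha\le1$. We claim that
$$Z_1:=\sum_\alpha u_\alpha\nu_\alpha^{-1-\epsilon}\le e^{(1+o(1))\kappa},\qquad Z_2:=\sup_{Q\in X_a}\sum_\alpha\frac{(q^\alpha)^2}{\alpha!}\frac{\nu_\alpha^{1-\epsilon}}{u_\alpha}\le e^{(2+o(1))\kappa}.\tag{6}$$
Each sum is a product of one coarse factor and one factor per cell.

*Coarse factors.* In $Z_1$ the factor is $\prod_i(1-v_i)^{-1}\le e^{J+1}$. In $Z_2$ it is $\exp(\sum_iq_i^2/v_i)\le e^{2a^2(J+1)}$, by (2). Both are $e^{o(\kappa)}$.

*Cell factors in $Z_1$.* Let $\zeta=\sum_jj^{-1-\epsilon}\le1+1/\epsilon$. Then $b\zeta\le(1+\epsilon)\kappa/M$, and so $Lb\zeta\to0$. Each cell contributes at most
$$1+\sum_{n\ge1}L^{n-1}(b\zeta)^n\le1+(1+o(1))\frac\kappa M.$$
Multiplying over the $M$ cells proves the first bound in (6).

*Cell factors in $Z_2$.* Let $m_I$ be the increase of $Q$ inside the open cell $I$, so that $\sum_Im_I\le a$. On $I$, the function $Q$ is a constant plus $m_I$ times a mixture of unit steps. A unit step at relative position $\tau$ has $j$-th coefficient $-\sqrt{2/M}\,\sin(\pi j\tau)/(\pi j)$. By Jensen's inequality,
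$$\sum_jj^{1-\epsilon}q_{I,j}^2\le\frac{m_I^2}{\pi^2M}\sup_\tau\sum_j\frac{1-\cos2\pi j\tau}{j^{1+\epsilon}}\le\frac{m_I^2}{\pi^2M}\Big(\frac1\epsilon+2\Big).$$
The last step uses $\sum_jj^{-1-\epsilon}\cos j\vartheta\ge-1$. This holds because $(j^{-1-\epsilon})_{j\ge1}$ is a positive mixture of geometric sequences $(t^j)_{j\ge1}$ with $0<t<1$, and $\sum_{j\ge1}t^j\cos j\vartheta\ge-t$.

Consequently,
$$y_I:=\frac1b\sum_jj^{1-\epsilon}q_{I,j}^2\le\frac{(1+2\epsilon)m_I^2}{\pi^2\kappa\epsilon^2}=O(L^{4/5}).$$
By the multinomial theorem and the definition of $\beta$, the cell contributes
$$1+\sum_{n\ge1}\frac{y_I^n}{n!\,L^{n-1}}\le1+y_Ie^{y_I/L}\le\exp\big((1+o(1))\beta\sqrt{y_I}\big),$$
uniformly in $I$ and $Q$. Since
$$\beta\sum_I\sqrt{y_I}\le(1+o(1))\frac{\beta a}{\pi\epsilon\sqrt\kappa}=(2+o(1))\kappa,$$
the second bound in (6) follows.

*Choice of $r_\alpha$.* Put $\omega_\alpha=u_\alpha/\nu_\alpha$ and $\eta=T^{-1/2}e^{-\kappa/2}$, and let
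$$H=\{\alpha:\omega_\alpha>\eta\},\qquad r_\alpha=\max\{1,\omega_\alpha/\eta\}.$$
Using $u_\alpha\le1$, we obtain
$$\sum_{\alpha\in H}r_\alpha\le\sum_\alpha\Big(\frac{\omega_\alpha}\eta\Big)^{1+\epsilon}\le Z_1\eta^{-1-\epsilon},\qquad\sum_\alpha\frac{\Phi_\alpha^2}{r_\alpha}\le\sum_\alpha\Phi_\alpha^2\Big(\frac\eta{\omega_\alpha}\Big)^{1-\epsilon}\le Z_2\eta^{1-\epsilon}.$$
Finally, $\eta^{-\epsilon}=e^{\kappa+o(1)}$. Substituting (6) gives both assertions. QED.

### 3.2 Lower bound via random histograms

**Lemma 3.** *On a rich input set there is $N\ge\sqrt T\,e^{(5/2-o(1))\kappa}$ such that $Tw_N^2\ge e^{-a^2}N$.*

**Proof.** Let $z$ attain the maximum defining $\beta$, and let $p=z^2/(1+z^2)$. The first-order condition gives
$$\log(1+z^2)=2p,\qquad\beta=2p/z.\tag{7}$$
Put $k=\lfloor\kappa\rfloor$, $n=\lceil k/p\rceil$ and $M=k^2$. On $\mathcal P$ take $h=a/n$. On the simplex take $h=\frac a{m-1}\lfloor\frac{m-1}n\rfloor$. In both cases $h\le a/n$ and $h\sim a/n$.

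*A random input.* Divide $[0,1]$ into $M$ equal cells and choose a uniformly random set $\mathcal C$ of $n$ cells. Independently, give each cell $I$ a uniform relative position $\tau_I\in(0,1)$. Let $Q$ start at $0$ and jump by $h$ at position $\tau_I$ in each cell $I\in\mathcal C$. This $Q$ belongs to the input set.

Use an orthonormal basis that contains, on each cell, the functions $\sqrt{2M}\cos(2\pi js)$ and $\sqrt{2M}\sin(2\pi js)$ for $j\ge1$. Let $i$ denote one of these functions, with cell $I(i)$ and frequency $j(i)$. Integration gives
$$q_i=\mathbf 1\{I(i)\in\mathcal C\}\,\frac h{2\pi j(i)\sqrt M}\,\big(\varphi_i(\tau_{I(i)})-c_i\big).$$
Here $c_i$ is a constant, and $\varphi_i(\tau)$ equals $-\sqrt2\sin2\pi j\tau$ in the cosine case and $\sqrt2\cos2\pi j\tau$ in the sine case. Within one cell, the $\varphi_i$ are orthonormal and have mean zero.

*Orthogonal directions.* Consider the multi-indices $\alpha$ that select one such function in each of $k$ distinct cells. The probability that $k$ given cells all lie in $\mathcal C$ is $P=\binom nk/\binom Mk$. The random variables
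$$\psi_\alpha=P^{-1/2}\prod_{i\in\alpha}\mathbf 1\{I(i)\in\mathcal C\}\,\varphi_i(\tau_{I(i)})$$
are orthonormal, and
$$\mathbb E[\psi_\alpha q^{\alpha'}]=\mathbf 1\{\alpha=\alpha'\}\,\sigma_\alpha,\qquad\sigma_\alpha=\frac{\sqrt P\,\big(h/(2\pi\sqrt M)\big)^k}{\prod_{i\in\alpha}j(i)}.$$
Indeed, if the two sets of cells differ, some cell occurs only in $\alpha$ and contributes a factor of mean zero. If they agree, we use orthonormality within each cell.

Let $\mathcal A$ consist of those $\alpha$ with $\sigma_\alpha^2\ge1/T$, and let $N=\lfloor|\mathcal A|/2\rfloor$. Given a subspace $U$ of dimension at most $N$, let $U'\subset\mathbb R^{\mathcal A}$ be its coordinate projection. By (1) and Bessel's inequality,
$$e^{a^2}\,\mathbb E\operatorname{dist}(\Phi(Q),U)^2\ge\mathbb E\operatorname{dist}\big((q^\alpha)_{\alpha\in\mathcal A},U'\big)^2\ge\sum_{\alpha\in\mathcal A}\sigma_\alpha^2\operatorname{dist}(e_\alpha,U')^2\ge\frac{|\mathcal A|-N}T,$$
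where the $e_\alpha$ are the coordinate vectors. Thus $Tw_N^2\ge e^{-a^2}N$.

*Counting.* Membership in $\mathcal A$ means that the product of the frequencies is at most
$$Y=\sqrt{TP}\,\big(h/(2\pi\sqrt M)\big)^k.$$
Note that $\log Y=L/2+O(k\log k)$. By taking integer parts, the number of tuples of positive integers with product at most $Y$ is at least the volume of $\{x\in[1,\infty)^k:\prod x_i\le Y\}$. That volume is
$$\int_0^{\log Y}\frac{e^tt^{k-1}}{(k-1)!}\,dt\ge\frac Y2\,\frac{(\log Y-1)^{k-1}}{(k-1)!}=Y\,\frac{(L/2)^k}{k!}\,e^{o(k)}.$$
There are $\binom Mk$ choices of cells and $2^k$ choices between sine and cosine. Since $\binom Mk=M^ke^{O(1)}/k!$, we get
$$|\mathcal A|\ge\sqrt T\,\binom nk^{1/2}\Big(\frac{aL}{2\pi n}\Big)^k(k!)^{-3/2}e^{o(k)}.$$
Stirling's formula and (7) give
$$\binom nk=z^{-2k}(1+z^2)^ne^{o(k)}=(e/z)^{2k}e^{o(k)}.$$
Hence $\binom nk^{1/2}n^{-k}=\big(e\beta/(2k)\big)^ke^{o(k)}$, and
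$$|\mathcal A|\ge\sqrt T\,\Big(\frac{e^{5/2}\beta aL}{4\pi k^{5/2}}\Big)^ke^{o(k)}=\sqrt T\,e^{(5/2+o(1))\kappa}.$$
QED.

**Theorem 1.** *For the WSE kernel on a rich input set,*
$$\gamma_T=\sqrt T\,\exp\Big\{\Big(\frac52+o(1)\Big)\Big(\frac{\beta\log T}{4\pi\rho}\Big)^{2/5}\Big\}.$$
*The upper bound holds uniformly over all nonempty compact $S\subseteq\mathcal P$.*

**Proof.** By Lemma 2, the coordinates in $H$ span a space of dimension at most $\Gamma$, and every $\Phi(Q)$ has squared distance at most $\Gamma/T$ from it. Lemma 1 then gives $\gamma_T\le CL\Gamma$. The lower bound follows from Lemmas 1 and 3. QED.

The constant in the abstract is $c_\star=\frac52(\beta/4\pi)^{2/5}$.

**Remark 1.** A kernel matrix of size $T$ has at most $2\gamma_T/\log2$ eigenvalues above $\lambda^2$. So, whatever the $T$ measures and their supports, only $T^{1/2+o(1)}$ eigenvalues of a WSE matrix can exceed a fixed nugget.

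**Remark 2.** The ground metric is essential. Take the isotropic Euclidean squared exponential kernel on weight vectors, or the WSE kernel with the binary ground metric, at a fixed length-scale. The point masses then have Gram matrix $(1-t)\mathbf I+t\mathbf 1\mathbf 1^\top$ with a fixed $t<1$. If $m\ge2T$, then (5) and Lemma 1 show that both $\gamma_T$ and $R_T$ are of order $T$.

## 4 Bayesian Optimization over univariate probability measures

An elimination strategy needs confidence bounds that hold uniformly on the set of surviving inputs. That set can be irregular, and a union bound over a net is too expensive. We therefore treat noise and bias separately. The noise is controlled on the *whole* convex set $X_a$, which has a small norming set. The bias is controlled only on the surviving set, through the choice of queries.

### 4.1 A small norming set

**Lemma 4.** *There is a finite set $\mathcal G\subset X_a$ with $\log|\mathcal G|\le CL^5$ such that every function $g=\langle\xi,\Phi(\cdot)\rangle$ satisfies*
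$$\max_{X_a}|g|\le C\max_{\mathcal G}|g|+C\|\xi\|T^{-2}.$$

**Proof.** Write $g(Q)=e^{-\|Q\|^2/2}F(Q)$ using (1). Let $P$ be the part of $F$ of degree at most $\ell=\lceil2L\rceil$. It is a continuous polynomial on $L^2[0,1]$, and on $X_a$
$$|F-P|\le\|\xi\|\Big(\sum_{j>\ell}\frac{a^{2j}}{j!}\Big)^{1/2}\le C\|\xi\|e^{-\ell}\le C\|\xi\|T^{-2}.$$

Put $B=\max_{X_a}|P|$. Markov's inequality states that a polynomial of degree at most $\ell$, bounded by $B$ on $[0,1]$, has derivative bounded by $2\ell^2B$ there. Applied along segments, it gives $|DP(Q)[Q'-Q]|\le2\ell^2B$ for all $Q,Q'\in X_a$.

Thus, for any fixed $v\in X_a-X_a$, the polynomial $DP(\cdot)[v]$ is bounded by $4\ell^2B$ on $X_a$. Applying the same argument to this polynomial yields
$$|D^2P(Q)[v,v]|\le16\ell^4B\qquad(Q\in X_a,\ v\in X_a-X_a).$$

Fix $Q\in X_a$ and let $J=16\ell^4$. Draw independent steps $W_1,\dots,W_J$ with mean $Q$, and set
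$$Q_i=\Big(1-\frac iJ\Big)Q+\frac{W_1+\dots+W_i}J\in X_a.$$
The increment $Q_i-Q_{i-1}=(W_i-Q)/J$ has mean zero and is independent of $Q_{i-1}$. Taylor's formula gives $|\mathbb EP(Q_i)-\mathbb EP(Q_{i-1})|\le8\ell^4B/J^2$. Summing over $i$,
$$|P(Q)-\mathbb EP(Q_J)|\le B/2.$$

Hence $B$ is at most twice the supremum of $|P|$ over averages of $J$ steps. Returning to $g$ costs a factor $e^{a^2/2}$ and an additive term $C\|\xi\|T^{-2}$.

Finally, round the $J$ jump positions to multiples of $T^{-4}$. This moves the average by at most $aT^{-2}$ in $L^2$, and $\Phi$ is $1$-Lipschitz. The rounded averages form a set $\mathcal G$ of size at most $(T^4+1)^J$. QED.

### 4.2 A design that controls the bias

Take $r_\alpha$ and $\Gamma$ from Lemma 2, and let $\Lambda=\operatorname{diag}(r_\alpha)$. For a nonempty compact $S\subseteq X_a$ and a budget $n\le T$, start from $V_0=\Lambda$ and set, for $0\le t<n$,
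$$b_t(x)=\|\Lambda V_t^{-1}\Phi(x)\|,\qquad x_{t+1}\in\arg\max_Sb_t,\qquad V_{t+1}=V_t+\Phi(x_{t+1})\otimes\Phi(x_{t+1}).$$
Query these points. Let $t<n$ minimize $\max_Sb_t$, and define
$$\hat f(x)=\Big\langle V_t^{-1}\sum_{i\le t}y_i\Phi(x_i),\ \Phi(x)\Big\rangle.$$

Neither the points nor $t$ depend on the observations. The estimator is the GP posterior mean for the covariance $\lambda^2\langle\Phi(x),\Lambda^{-1}\Phi(x')\rangle$, a finite-rank modification of $\lambda^2k_{WSE}$.

**Lemma 5.** *For every $f\in\mathcal F$, with probability at least $1-2T^{-2}$,*
$$\max_S|\hat f-f|\le\Delta_n:=CL^{5/2}\sqrt{\Gamma/n}.$$

**Proof.** Write $f=\langle\theta,\Phi(\cdot)\rangle$ with $\|\theta\|\le1$. Then
$$\hat f(x)-f(x)=-\langle\theta,\Lambda V_t^{-1}\Phi(x)\rangle+\langle\xi,\Phi(x)\rangle,\qquad\xi=V_t^{-1}\sum_{i\le t}\varepsilon_i\Phi(x_i).$$

*Bias.* The first term has absolute value at most $b_t(x)$. Since $V_i\succeq I$, the Sherman–Morrison formula gives
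$$\operatorname{tr}\Lambda(V_i^{-1}-V_{i+1}^{-1})\Lambda=\frac{b_i(x_{i+1})^2}{1+\langle\Phi(x_{i+1}),V_i^{-1}\Phi(x_{i+1})\rangle}\ge\tfrac12\max_Sb_i^2.$$
With $A=V_n-\Lambda$, the left sides sum to the trace of
$$\Lambda-\Lambda V_n^{-1}\Lambda=A-AV_n^{-1}A.$$
This operator is dominated both by $\Lambda$ and by $A$. Bound its diagonal entries by those of $\Lambda$ on $H$, and by those of $A$ outside $H$. By Lemma 2, its trace is at most
$$\sum_{\alpha\in H}r_\alpha+\sum_{i\le n}\sum_{\alpha\notin H}\Phi_\alpha(x_i)^2\le\Gamma+\frac{n\Gamma}T\le2\Gamma.$$
The choice of $t$ therefore gives $\max_Sb_t^2\le4\Gamma/n$.

*Noise.* The centered Gaussian vector $\xi$ has covariance
$$\lambda^2V_t^{-1}(V_t-\Lambda)V_t^{-1}\preceq\lambda^2\Lambda^{-1}.$$
By Lemma 2, $\langle\xi,\Phi(x)\rangle$ has variance at most $\lambda^2\Gamma/T$ for **every** $x\in X_a$, whether or not $x\in S$. A union bound shows that, with probability at least $1-T^{-2}$,
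$$\max_{x\in\mathcal G}|\langle\xi,\Phi(x)\rangle|\le CL^{5/2}\sqrt{\Gamma/T}.$$
Also $\mathbb E\|\xi\|^2\le\lambda^2T$, so $\|\xi\|\le\lambda T^{3/2}$ with probability at least $1-T^{-2}$. Lemma 4 now extends the noise bound to all of $X_a$. QED.

### 4.3 Minimax regret

**Theorem 2.** *For the WSE kernel on a rich input set,*
$$R_T=T^{3/4}\exp\Big\{\Big(\frac54+o(1)\Big)\Big(\frac{\beta\log T}{4\pi\rho}\Big)^{2/5}\Big\},$$
$$E_T=T^{-1/4}\exp\Big\{\Big(\frac54+o(1)\Big)\Big(\frac{\beta\log T}{4\pi\rho}\Big)^{2/5}\Big\}.$$
*The upper bounds hold uniformly over all nonempty compact $S\subseteq\mathcal P$.*

**Proof.** Both lower bounds follow from Lemmas 1 and 3. For the upper bound on $E_T$, apply Lemma 5 with $n=T$ and clip $\hat f$ to $[-1,1]$.

For the regret we use phased elimination. Start from $S_1=S$. In phase $l$, run the design of Sec. 4.2 on $S_l$ with $n_l=2^l$ fresh observations. With the resulting estimator $\hat f_l$, retain the compact set
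$$S_{l+1}=\{x\in S_l:\hat f_l(x)\ge\max_{S_l}\hat f_l-2\Delta_{n_l}\}.$$
Stop after $T$ queries.

Lemma 5 applies to each completed phase, conditionally on the past. The probability that its bound ever fails is $O(L/T^2)$, which contributes $O(1)$ to the expected regret.

If it never fails, a maximizer of $f$ is never removed, and every point of $S_{l+1}$ is within $4\Delta_{n_l}$ of optimal. The regret is then at most
$$4+\sum_{l:\,2^l\le T}4n_{l+1}\Delta_{n_l}\le CL^{5/2}\sqrt{T\Gamma}=T^{3/4}e^{(5/4+o(1))\kappa}.$$
QED.

## 5 Matérn and other radial kernels

By Schoenberg (1938), the continuous normalized radial kernels that are valid on every Hilbert space are the Gaussian scale mixtures. On $\mathcal P$ they read
$$k_G(\mu,\mu')=\int e^{-s\mathcal W_2^2(\mu,\mu')/2}\,dG(s),$$
where $G$ is a probability measure on $[0,\infty)$. Write $g(u)=G((u,\infty))$. The next theorem shows that $T$ observations resolve the scales $s$ up to order $(\log T)^3$, and no further.

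**Theorem 3.** *For $k_G$ on $\mathcal P$ and all large $T$, with constants depending only on $\lambda$,*
$$c\,g(CL^3)\le\frac{\gamma_T}T\le C\big(g(cL^3)+T^{-c}\big).$$
*Moreover, both $R_T/T$ and $E_T$ lie between*
$$c\sqrt{g(CL^3)}-CT^{-1/2}\qquad\text{and}\qquad C\big(\sqrt{g(cL^3)}+T^{-c}\big).$$

**Proof.** *Lower bounds.* Let $m=\lceil8\log(2T)\rceil$. By the Gilbert–Varshamov bound, there are $2T\le e^{m/8}$ words $\omega\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. To each word associate the quantile function equal to $(i-1+\omega_i)/m$ on the $i$-th of $m$ equal cells. Distinct words give measures with $\mathcal W_2^2\ge1/(4m^2)$.

For $s\ge8m^2\log(4T)$, the Gaussian Gram matrix of these measures has off-diagonal entries at most $1/(4T)$, so it dominates $\mathbf I/2$. The Gram matrix of $k_G$ therefore dominates $g(CL^3)\mathbf I/2$. Now apply (5) and Lemma 1 with $N=T$.

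*Upper bound on $\gamma_T$.* Now let $m=2^J$, to be chosen below, and identify $\mathcal P$ with $X_a$ for $a=m^{3/2}$. The scales $s>a^2$ contribute at most $g(m^3)$ to any squared width. For the other scales put $t=s/a^2\le1$, so that the integrand is $e^{-t\|Q-Q'\|^2/2}$.

Round every Haar coefficient of $Q$, including its mean, towards zero to an integer. Group the functions with the same rounded sequence into one *class*. We first count the classes.

Level $l=J+i$ has $n_i=m2^i$ coefficients. By (2), their $\ell^1$ norm is at most $B_i=m2^{-i/2}$. Put $u_i=\min\{n_i,B_i\}\le m2^{-|i|/2}$. The number of possible integer vectors at this level is at most
$$2^{\min\{n_i,\lfloor B_i\rfloor\}}\binom{n_i+\lfloor B_i\rfloor}{n_i}\le\Big(\frac{2e(n_i+B_i)}{u_i}\Big)^{u_i}\le\exp\big(Cm(1+|i|)2^{-|i|/2}\big).$$
The rounded mean takes at most $a+1$ values. Hence there are at most $e^{Cm}$ classes.

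Let $\tilde q$ be the sequence of rounding errors of $Q$. Each error is at most $\min\{1,|q_I|\}$ in absolute value, so the squared norm of $\tilde q$ at level $J+i$ is at most $u_i$. Give the coordinates of that level the weight $v_I=\frac12\,2^{-\max\{i,0\}/4}$, and give the mean the weight $\frac12$. Summing geometric series,
$$\|\tilde q\|^2\le\sum_I\frac{\tilde q_I^2}{v_I}\le Cm,\qquad\sum_Iv_I^5\le Cm.$$
For $0<\eta<1$, the set $H=\{\alpha:v^\alpha\ge\eta\}$ therefore satisfies
$$|H|\le\eta^{-5}\prod_I(1-v_I^5)^{-1}\le e^{Cm}\eta^{-5},\qquad\sum_{\alpha\notin H}\frac{(\tilde q^\alpha)^2}{\alpha!}\le\eta\exp\Big(\sum_I\frac{\tilde q_I^2}{v_I}\Big)\le e^{Cm}\eta.$$

Within one class, $\|Q-Q'\|=\|\tilde q-\tilde q'\|$. On that class, the part of the kernel with $s\le a^2$ thus has the feature map
$$\Big(e^{-t\|\tilde q\|^2/2}\,t^{|\alpha|/2}\,\frac{\tilde q^\alpha}{\sqrt{\alpha!}}\Big)_{s\le a^2,\ \alpha}\ \in L^2(G;\ell^2).$$
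Discard the coordinates outside $H$. In the exponential, round $\|\tilde q\|^2$ up to a multiple of $\eta$. The total squared error is at most $e^{Cm}\eta+\eta^2$. For each of the at most $Cm/\eta$ rounded values, the resulting vectors lie in a space of dimension at most $|H|$.

Adding these spaces over all rounded values and all classes, and enlarging $C$, gives some $N\le e^{Cm}\eta^{-6}$ with
$$w_N^2\le e^{Cm}\eta+g(m^3).$$
Take $\eta=T^{-1/8}$, and let $m$ be the largest power of two with $Cm\le L/16$. Then $N\le T^{13/16}$ and $w_N^2\le T^{-1/16}+g(cL^3)$. Lemma 1 gives the claimed bound.

*Upper bounds on $E_T$ and $R_T$.* Let $n=\lfloor T^{1/3}\rfloor$, and take the first $n$ greedy points used for (4). Observe each of them $n$ times, obtaining averages $\bar y_i=f(x_i)+\bar\varepsilon_i$. Put
$$\hat f(x)=\lambda^{-2}\Big\langle(I+A_n)^{-1}\sum_{i\le n}\bar y_i\Phi(x_i),\ \Phi(x)\Big\rangle.$$
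By Cauchy–Schwarz, for all $x$ simultaneously,
$$|\hat f(x)-f(x)|\le s_{A_n}(x)^{1/2}\,\big(1+\|\bar\varepsilon\|_2/\lambda\big).$$
Since $\mathbb E\|\bar\varepsilon\|_2\le\lambda$, inequality (4) yields $\mathbb E\max|\hat f-f|\le C\sqrt{\gamma_n/n}$.

Playing a maximizer of $\hat f$ in the remaining rounds gives expected regret at most $2n^2+CT\sqrt{\gamma_n/n}$. It remains to insert the bound on $\gamma_n$. QED.

**Corollary 3.1.** *For the Matérn kernel of $\mathcal W_2$ on $\mathcal P$, with any fixed smoothness $\nu>0$ and length-scale $\rho$,*
$$\gamma_T\asymp\frac T{(\log T)^{3\nu}},\qquad R_T\asymp\frac T{(\log T)^{3\nu/2}},\qquad E_T\asymp\frac1{(\log T)^{3\nu/2}}.$$
*The implied constants depend on $\nu$, $\rho$ and $\lambda$.*

**Proof.** The Matérn kernel is $k_G$, where $G$ is the law of $\nu/(\rho^2Z)$ and $Z$ has the Gamma distribution with shape $\nu$ and rate $1$. Hence $g(u)\asymp u^{-\nu}$ as $u\to\infty$. QED.

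**Corollary 3.2.** *The kernel $k_G$ admits regret $O(T^{1-\delta})$ on $\mathcal P$ for some $\delta>0$ if and only if $g(u)=O(e^{-\delta'u^{1/3}})$ for some $\delta'>0$.*

**Proof.** Under the tail condition, $g(cL^3)$ decays as a power of $T$, and the upper bound of Theorem 3 applies. Conversely, such a regret bound forces $g(CL^3)$ to decay as a power of $T$. Since $g$ is monotone, this is the tail condition. QED.

For example, the rational quadratic kernel has a Gamma mixing law and meets the condition.

## 6 Conclusions

For the WSE kernel, refining the support does not change the polynomial rate of learning or of optimization. Passing from two support points to all probability measures on an interval costs a factor $\exp\{\Theta((\log T)^{2/5})\}$, with the constant given by Theorems 1 and 2. Histograms with slightly more than $(\log T)^{2/5}$ bins already incur this whole cost, to leading order in the exponent.

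The radial profile matters far more than it does in a fixed Euclidean dimension. On the full Wasserstein space, a Matérn kernel gives only logarithmic convergence, however large its smoothness.

The results have limitations. They are asymptotic, and they assume a fixed, known length-scale and univariate measures on a bounded interval. They count observations and do not address the computational cost of the maximizations in Sec. 4. The regret is a worst case over the unit ball of the kernel's Hilbert space; the Bayesian regret for a function drawn from the WSE prior is not determined here.
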